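\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\density}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\big\| #1 \big\|}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\QMC}{\mathsf{QMC}}
\newcommand{\ME}{\mathsf{ME}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Dh}{\mathrm{D}_{\mathrm{H}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rP}{P}
\DeclareMathOperator{\rF}{F}
\DeclareMathOperator{\rD}{D}
\DeclareMathOperator{\rI}{I}

\title{\textbf{A short proof of the Markov chain bound\\ for one-shot quantum state redistribution}}
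\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshu, Bab Hadiashar, Jain, Nayak, and Touchette bounded the one-shot cost of entanglement-assisted quantum state redistribution, for finite-dimensional systems, by a distance from a restricted class of quantum Markov chains. We give a short proof of their main theorem. A single controlled swap reduces the Markov case exactly to the product case. In the product case, the encoder and the decoder both come from one elementary inequality for the polar decomposition. The proof needs no embezzlement, flattening, convex-split lemma, or Hayashi--Nagaoka inequality.

The argument applies to all Markov extensions, as those authors expected the bound to do, and it halves the error in their main theorem.
\end{abstract}

\section{Introduction}

\subsection{Background and result}

In \emph{quantum state redistribution}, a known pure state $\ket{\psi}^{RABC}$ is divided among Alice ($AC$), Bob ($B$), and an inaccessible reference ($R$). Using shared entanglement and one message, Alice has to hand $C$ over to Bob while nearly preserving the global state. For many independent copies, the optimal rate is $\frac12 \rI(R:C\,|\,B)_\psi$ qubits per copy~\cite{DY08}.

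Call $\sigma^{RBC}$ a \emph{Markov extension} of $\psi^{RB}$ if $\sigma^{RB}=\psi^{RB}$ and $\rI(R:C\,|\,B)_\sigma=0$, and write $\QMC^{\psi}$ for the set of these states. Each of them satisfies~\cite{BSW15,ABJNT}
\[
\rI(R:C\,|\,B)_\psi \;=\; \rD(\psi^{RBC}\|\sigma^{RBC})-\rD(\psi^{BC}\|\sigma^{BC}) .
\]
Anshu, Bab Hadiashar, Jain, Nayak, and Touchette~\cite{ABJNT} showed that a one-shot version of the right side bounds the cost of redistributing a single copy. We prove their theorem in the following stronger form. The notation is defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:intro}
Let $\ket{\psi}^{RABC}$ be a pure state of finite-dimensional registers, and let $\epsilon\in(0,1/4]$. Given shared entanglement, Alice can redistribute $C$ to Bob with error at most $5\sqrt{\epsilon}$ by sending at most
\[
\frac12 \inf_{\psi'\in\sB^{\epsilon}(\psi^{RBC})}\;\inf_{\sigma\in\QMC^{\psi'}}
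\Big[\Dmax(\psi'^{RBC}\|\sigma^{RBC})-\Dh^{\epsilon}(\psi'^{BC}\|\sigma^{BC})\Big]+\log\frac1\epsilon+1
\]
qubits.
\end{theorem}

The main theorem of ref.~\cite{ABJNT} (Theorem~1.1 there) has $\epsilon<1/100$, error $10\sqrt\epsilon$, and additive term $\mathrm{O}(\log\frac1\epsilon)$. It also confines $\sigma$ to a subset $\ME^{\epsilon^2/4,\psi'}$ of $\QMC^{\psi'}$, whose members approximate certain marginals of $\psi'$ block by block. It is therefore implied by Theorem~\ref{thm:intro}. Its authors expected the restriction on $\sigma$ to be unnecessary, and our proof confirms this.

Ref.~\cite{ABJNT} also states a version with two error parameters. We prove that version as well, with one necessary correction: the smoothing parameter enters our error bound with coefficient $2$, and the printed coefficient $1$ is false in general (Section~\ref{sec:smoothing}). The correction does not affect their main theorem.

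The bound for product extensions $\sigma=\psi'^{RB}\otimes\sigma^C$ is due to Anshu, Jain, and Warsi~\cite{AJW18}. For Markov extensions we know of no proof other than that of ref.~\cite{ABJNT}. Recent work of George, Berta, and Tomamichel~\cite{GBT26} relates redistribution to a R\'enyi conditional mutual information. It concerns the strong-converse exponent, and for general redistribution it assumes non-signalling assistance and backward communication.

\subsection{Techniques}

We keep the overall plan of ref.~\cite{ABJNT}, which is to reach the product case through a transformation that leaves the marginal on $RB$ unchanged. Alice holds a purification of $RB$, so she can produce the transformed state alone. Bob inverts the transformation at the end.

In ref.~\cite{ABJNT} the transformation has several stages. One embezzling state moves part of $B$ to Alice, the block label of the Markov state is measured coherently, and a second embezzling state flattens the spectrum in each block. The outcome is only approximately a product state. Carrying the hypothesis test through this approximation takes two-sided operator inequalities, gentle measurement, and the restriction to $\ME$. The protocol of ref.~\cite{AJW18} is then used as a subroutine. That protocol rests in turn on the convex-split lemma~\cite{ADJ17} and on position-based decoding~\cite{AJW19}, analysed with the Hayashi--Nagaoka inequality~\cite{HN03}. We replace all of this with two observations.

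\paragraph{A Markov state is a post-selected product state.}
Suppose first that $B$ is classical with $d$ values, so that $\sigma=\sum_j p(j)\,\sigma_j^R\otimes\density{j}^B\otimes\sigma_j^C$. Guess the value of $B$ uniformly at random, record the guess in a register $J$, and prepare $C$ accordingly. The registers $CJ$ are then independent of $RB$. The guess is right with probability $1/d$, and conditioned on this event the state is $\sigma$.

Now let Alice transmit a copy $J$ of the label along with $C$, and compare with this product state in place of $\sigma$. The max-relative entropy grows by at most $\log d$. The hypothesis testing entropy grows by at least $\log d$, because Bob can also check that $J$ agrees with $B$. Only the difference matters, so nothing is lost. For quantum $B$, we additionally swap the part of $B$ that is correlated with $C$ for a fresh copy. That this part can be regenerated from the label is familiar from the work of Koashi and Imoto~\cite{KI01}. Enlarging the message so that Bob can filter samples from a fixed distribution has classical precedents~\cite{BR11,AJW17}.

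\paragraph{Both parties use a polar decomposition.}
In the product case we use the shared state and the intermediate target state of ref.~\cite{AJW18}, but construct the local operations differently. For each party there is an obvious linear operator that does the job, except that it is not an isometry. We replace it by the isometry in its polar decomposition, and a one-line identity bounds the resulting error (Lemma~\ref{lem:polar}). For Alice, what remains is a second-moment estimate of the kind that underlies convex splitting. For Bob, the construction is a form of the square-root measurement, whose link with the polar decomposition is well known~\cite{EF01}.

Beyond linear algebra, the proof uses only the structure theorem for Markov states, Uhlmann's theorem, superdense coding, and basic properties of the purified distance. It assumes no result from refs.~\cite{ABJNT,AJW18}.

\subsection{Organization of the paper}

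Section~\ref{sec:prelim} gives the definitions and two short lemmas. Section~\ref{sec:product} treats the product case, and Section~\ref{sec:general} completes the proof. Section~\ref{sec:smoothing}, which is not needed for the proof, explains the correction mentioned above. Section~\ref{sec:outlook} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation and background}

All Hilbert spaces are finite dimensional, logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. A register $A$ has space $\cH^A$ of dimension $|A|$. Superscripts indicate registers and marginals, $\psi$ stands for $\density{\psi}$, and tensor factors of the identity are omitted. Kets need not be normalized unless they are called states. A \emph{test} is an operator $T$ with $0\preceq T\preceq\id$.

The fidelity of two states is $\rF(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and their purified distance is $\rP(\rho,\sigma)=\sqrt{1-\rF(\rho,\sigma)^2}$. The latter is a metric that does not increase under quantum operations~\cite{Tom16}. For pure states it satisfies $\rP(u,v)\le\norm{\ket u-\ket v}$. The ball $\sB^\epsilon(\rho)$ consists of the normalized states within purified distance $\epsilon$ of $\rho$.

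We use Uhlmann's theorem~\cite{Uhl76} in its two usual forms. First, two purifications of the same positive operator are related by an isometry from the smaller purifying space to the larger. Second, given a purification of $\rho$ with a large enough purifying register, any state $\sigma$ has a purification at purified distance $\rP(\rho,\sigma)$ from it.

The max-relative entropy and the hypothesis testing relative entropy are
\begin{align*}
\Dmax(\rho\|\sigma)&\;=\;\min\{k:\rho\preceq 2^k\sigma\},\\
\Dh^{\epsilon}(\rho\|\sigma)&\;=\;-\log\min\{\Tr(T\sigma): T\text{ is a test with }\Tr(T\rho)\ge1-\epsilon\}.
\end{align*}
Pairs of states with infinite $\Dmax$ are left out of all infima.

\subsection{Quantum Markov states}

A state $\sigma^{RBC}$ is a \emph{Markov state} if $\rI(R:C\,|\,B)_\sigma=0$. Such states have the following form, which ref.~\cite{ABJNT} also uses to define the set $\ME$.

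\begin{theorem}[Hayden, Jozsa, Petz, and Winter~\cite{HJPW04}]\label{thm:hjpw}
For every Markov state $\sigma^{RBC}$ there are a decomposition $\cH^B=\bigoplus_{j=1}^d\cH^{B_j^R}\otimes\cH^{B_j^C}$, a probability distribution $p$ on $[d]$, and states $\sigma_j^{RB_j^R}$ and $\sigma_j^{B_j^CC}$ such that
\[
\sigma^{RBC}\;=\;\bigoplus_{j=1}^d p(j)\,\sigma_j^{RB_j^R}\otimes\sigma_j^{B_j^CC}.
\]
\end{theorem}

\subsection{Quantum state redistribution}

In a \emph{protocol}, Alice and Bob start with their input registers and a shared pure state of their choice, independent of the input. Alice applies a quantum operation and sends a register $Q$ to Bob, who then applies a quantum operation. The \emph{cost} is $\log|Q|$ qubits. The protocol \emph{redistributes} $\ket\psi^{RABC}$ with error at most $\epsilon$ if, starting with $AC$ at Alice and $B$ at Bob, it ends with $A$ at Alice and $BC$ at Bob, in a joint state $\phi^{RABC}$ with $\rP(\phi,\psi)\le\epsilon$.

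\subsection{Constructing local operators}

The first lemma is Douglas's factorization lemma~\cite{Dou66}, phrased for purifications.

\begin{lemma}\label{lem:factor}
If the pure states $\ket x^{YG}$ and $\ket y^{YH}$ satisfy $y^Y\preceq K\,x^Y$, then there is an operator $M:\cH^G\to\cH^H$ with $M\ket x=\ket y$ and operator norm $\|M\|\le\sqrt K$.
\end{lemma}

\begin{proof}
Let $\ket z^{YH'}$ purify $Kx^Y-y^Y$, with $|H'|\ge|G|$. Then $\sqrt K\ket x$ and $\ket y\oplus\ket z$ both purify $Kx^Y$, so an isometry $V:\cH^G\to\cH^H\oplus\cH^{H'}$ maps the first to the second. Let $M$ be $\sqrt K\,V$ followed by the projection onto $\cH^H$.
\end{proof}

The second lemma says that if an operator nearly maps $u$ to $v$, and its adjoint nearly maps $v$ back to $u$, then its polar isometry nearly maps $u$ to $v$.

\begin{lemma}\label{lem:polar}
Let $\Gamma:\cH\to\cK$ be linear, with $\dim\cH\le\dim\cK$. There is an isometry $V:\cH\to\cK$ such that for every space $\cH'$ and all vectors $\ket u\in\cH\otimes\cH'$ and $\ket v\in\cK\otimes\cH'$,
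\[
\norm{V\ket u-\ket v}\;\le\;\norm{\Gamma\ket u-\ket v}+\norm{\Gamma^\dagger\ket v-\ket u}.
\]
\end{lemma}

\begin{proof}
Take a polar decomposition $\Gamma=V|\Gamma|$ with $V$ an isometry. Then $V\Gamma^\dagger V=\Gamma$, and so
\[
(\id+V\Gamma^\dagger)\big(V\ket u-\ket v\big)\;=\;\big(\Gamma\ket u-\ket v\big)-V\big(\Gamma^\dagger\ket v-\ket u\big).
\]
Since $V\Gamma^\dagger=V|\Gamma|V^\dagger\succeq0$, the left side has norm at least $\norm{V\ket u-\ket v}$.
\end{proof}

\section{The new protocol}

We prove the following more precise statement.

\begin{theorem}\label{thm:main}
Let $\ket\psi^{RABC}$ be a pure state of finite-dimensional registers, $\epsilon_1\in[0,1]$, and $\epsilon_2\in(0,1/2]$. There is a protocol that redistributes $\ket\psi$ with error at most $2\epsilon_1+4\epsilon_2$ and cost at most
\begin{equation}\label{eq:cost}
\frac12 \inf_{\psi'\in\sB^{\epsilon_1}(\psi^{RBC})}\;\inf_{\sigma\in\QMC^{\psi'}}
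\Big[\Dmax(\psi'^{RBC}\|\sigma^{RBC})-\Dh^{\epsilon_2^2}(\psi'^{BC}\|\sigma^{BC})\Big]+\log\frac1{\epsilon_2^2}+1 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:intro} is the case $\epsilon_1=\epsilon$, $\epsilon_2=\sqrt\epsilon$, because $2\epsilon\le\sqrt\epsilon$ for $\epsilon\le1/4$.

\subsection{The product case}\label{sec:product}

Up to constants, the next proposition is the bound of ref.~\cite{AJW18} without smoothing. We derive it from the two lemmas above.

\begin{proposition}\label{prop:product}
Let $\epsilon\in(0,1/2]$. Suppose that a pure state $\ket\kappa^{RABX}$, a state $\omega^X$, a test $T^{BX}$, and numbers $K,\beta$ satisfy
\[
\kappa^{RBX}\preceq K\,\kappa^{RB}\otimes\omega^X,\qquad
\Tr(T\kappa^{BX})\ge1-\epsilon^2,\qquad
\Tr\big(T(\kappa^B\otimes\omega^X)\big)=\beta .
\]
Let $\ket\rho^{RBG}$ be any purification of $\kappa^{RB}$, with $G$ at Alice and $B$ at Bob. There is a protocol of cost $q=\lceil\frac12\log(K\beta/\epsilon^4)\rceil$ that turns $\rho$ into a state within purified distance $4\epsilon$ of $\kappa$, with $A$ at Alice and $BX$ at Bob.
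\end{proposition}

\begin{proof}
The hypotheses give $K\beta\ge1-\epsilon^2$, so $\beta>0$ and $q\ge1$. Put $b=\lceil\epsilon^2/\beta\rceil$ and $n=4^qb$. Then
\begin{equation}\label{eq:params}
K/n\le\epsilon^2\qquad\text{and}\qquad(b-1)\beta\le\epsilon^2 .
\end{equation}
Divide $[n]$ into $4^q$ groups of size $b$, and let $s(i)$ be the group containing $i$. We may assume that $\rho^G$ has full rank, since Alice can first compress $G$ to its support.

The parties share $n$ copies of a purification $\ket\omega^{LX}$ of $\omega^X$, with $L_1,\dots,L_n$ at Alice and $X_1,\dots,X_n$ at Bob. Define the states
\[
\ket u=\ket\rho^{RBG}\bigotimes_{l=1}^n\ket\omega^{L_lX_l},\qquad
\ket{\phi_i}=\ket\kappa^{RABX_i}\ket0^{GL_i}\bigotimes_{l\ne i}\ket\omega^{L_lX_l},\qquad
\ket v=\frac1{\sqrt n}\sum_{i=1}^n\ket i^I\ket{\phi_i}.
\]
The initial state is $\ket u$. Alice will approximately prepare $\ket v$ and send $s(i)$, and Bob will then find $i$ within its group.

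\medskip\noindent\textbf{(1) Encoding.}
Lemma~\ref{lem:factor}, with $Y=RBX$, gives $M:\cH^{GL}\to\cH^{AGL}$ such that $M\ket\rho\ket\omega=\ket\kappa\ket0^{GL}$ and $\|M\|^2\le K$. Let $M_i$ be $M$ acting on $GL_i$, so that $M_i\ket u=\ket{\phi_i}$. The operator $\Gamma=n^{-1/2}\sum_i\ket i^I\otimes M_i$ acts only on Alice's registers, and
\[
\Gamma\ket u=\ket v,\qquad
\Gamma^\dagger\ket v-\ket u=\frac1n\sum_{i=1}^n\ket{e_i},
\]
where
\[
\ket{e_i}=\ket e^{RBGL_iX_i}\bigotimes_{l\ne i}\ket\omega^{L_lX_l},\qquad
\ket e=(M^\dagger M-\id)\ket\rho\ket\omega .
\]

We claim that the vectors $\ket{e_i}$ are mutually orthogonal. Every operator $Z$ on $RB$ commutes with $M$, so
\[
\bra\rho\bra\omega Z\ket e\;=\;\Tr(Z\kappa^{RB})-\Tr(Z\rho^{RB})\;=\;0 .
\]
As $\rho^G$ has full rank, the vectors $Z^\dagger\ket\rho$ exhaust $\cH^{RBG}$. Hence $\bra\omega^{LX}\ket e=0$. Thus $\ket{e_i}$ is annihilated by $\bra\omega^{L_iX_i}$, whereas every $\ket{e_l}$ with $l\neq i$ has $\ket\omega^{L_iX_i}$ as a tensor factor. This proves the claim.

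Since $\ket e$ is orthogonal to $\ket\rho\ket\omega$, we also have $\norm{\ket e}^2=\norm{M^\dagger\ket\kappa\ket0}^2-1\le K$. Therefore $\norm{\Gamma^\dagger\ket v-\ket u}^2\le K/n\le\epsilon^2$. By Lemma~\ref{lem:polar}, there is an isometry $U$ on Alice's registers with
\begin{equation}\label{eq:alice}
\norm{U\ket u-\ket v}\le\epsilon .
\end{equation}
Alice applies $U$.

\medskip\noindent\textbf{(2) The message.}
The parties also share $q$ EPR pairs. Controlled on $I$, Alice encodes $s(i)$ into them by superdense coding~\cite{BW92}, and sends her $q$ qubits. Bob then holds one of $4^q$ orthonormal states in a register $S$. So this step implements the isometry $\ket i^I\mapsto\ket i^I\ket{s(i)}^S$.

\medskip\noindent\textbf{(3) Decoding.}
Let $T_l$ be $T$ acting on $BX_l$. In $\ket{\phi_i}$, the registers $BX_l$ are in the state $\kappa^{BX}$ if $l=i$, and in the state $\kappa^B\otimes\omega^X$ otherwise. Since $(\id-T)^2\preceq\id-T$ and $T^2\preceq T$,
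\[
\norm{(\id-T_i)\ket{\phi_i}}^2\le\epsilon^2,\qquad
\norm{T_l\ket{\phi_i}}^2\le\beta\quad(l\ne i).
\]
For each group $s$, define the operator $\Lambda_s=\sum_{l\in s}\ket l^{I'}\otimes T_l$ on Bob's registers. For $i\in s$, the last two bounds and Eq.~\eqref{eq:params} give
\[
\norm{\Lambda_s\ket{\phi_i}-\ket i\ket{\phi_i}}^2\le\epsilon^2+(b-1)\beta\le2\epsilon^2,
\qquad
\norm{\Lambda_s^\dagger\ket i\ket{\phi_i}-\ket{\phi_i}}^2\le\epsilon^2 .
\]
By Lemma~\ref{lem:polar}, there is an isometry $V_s$ on Bob's registers with
\begin{equation}\label{eq:bob}
\norm{V_s\ket{\phi_i}-\ket i\ket{\phi_i}}\le(1+\sqrt2)\,\epsilon\qquad\text{for all } i\in s .
\end{equation}
Bob applies $V_s$, controlled on $S$.

\medskip\noindent\textbf{Correctness.}
Had the state after step (1) been $\ket v$, the state now would be within norm $(1+\sqrt2)\epsilon$ of
\[
\ket w=\frac1{\sqrt n}\sum_{i=1}^n\ket i^I\ket{s(i)}^S\ket i^{I'}\ket{\phi_i}.
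\]
This follows from Eq.~\eqref{eq:bob}, because register $I$ makes the errors for different $i$ orthogonal. By Eq.~\eqref{eq:alice}, the actual state is within norm $(2+\sqrt2)\epsilon\le4\epsilon$ of $\ket w$. Finally, Bob reads $i$ from $I'$ and outputs $BX_i$, and Alice outputs $A$. This operation maps $w$ exactly to $\kappa$, and it does not increase purified distance.
\end{proof}

\subsection{The protocol for arbitrary Markov extensions}\label{sec:general}

The next lemma exhibits any Markov state as a product state conditioned on an event of probability $1/d$. Note that the isometry in it acts on neither $R$ nor $C$.

\begin{lemma}\label{lem:markov}
Let $\sigma^{RBC}$ be a Markov state with $d$ blocks as in Theorem~\ref{thm:hjpw}. There are states $\xi^E$ and $\omega^{CEJ}$ and an isometry $W:\cH^{BE}\to\cH^{BEJ}$ such that
\begin{enumerate}
\item[(a)] the marginal of $W(\sigma^{RBC}\otimes\xi)W^\dagger$ on $RB$ is $\sigma^{RB}$;
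\item[(b)] $W(\sigma^{RBC}\otimes\xi)W^\dagger\preceq d\;\sigma^{RB}\otimes\omega$;
\item[(c)] $W^\dagger(\sigma^{RB}\otimes\omega)W=\frac1d\,\sigma^{RBC}\otimes\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=E_1\cdots E_d$, where $E_j$ is a register isomorphic to $B_j^C$. Write $\sigma_j^{E_jC}$ for the corresponding copy of $\sigma_j^{B_j^CC}$, and set
\[
\xi=\bigotimes_{l=1}^d\sigma_l^{E_l},\qquad
\omega_j^{CE}=\sigma_j^{E_jC}\otimes\bigotimes_{l\ne j}\sigma_l^{E_l},\qquad
\omega=\frac1d\sum_{j=1}^d\omega_j^{CE}\otimes\density j^J .
\]
Let $S_j$ be the operator on $BE$ that swaps $B_j^C$ with $E_j$ on the $j$-th block of $B$, and vanishes on the other blocks. Then $\sum_jS_j^\dagger S_j=\id$, so
\[
W=\sum_{j=1}^d S_j\otimes\ket j^J
\]
is an isometry. Put $\tau_j=p(j)\,\sigma_j^{RB_j^R}\otimes\sigma_j^{B_j^C}$, so that $\sigma^{RB}=\sum_j\tau_j$. The $j$-th swap turns $\sigma_j^{B_j^CC}\otimes\sigma_j^{E_j}$ into $\sigma_j^{B_j^C}\otimes\sigma_j^{E_jC}$. Hence
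\begin{align}
W(\sigma^{RBC}\otimes\xi)W^\dagger&\;=\;\sum_{j}\tau_j\otimes\omega_j\otimes\density j,\label{eq:diag}\\
\text{whereas}\qquad d\;\sigma^{RB}\otimes\omega&\;=\;\sum_{j,l}\tau_j\otimes\omega_l\otimes\density l .\label{eq:full}
\end{align}
Tracing out $CEJ$ in Eq.~\eqref{eq:diag} gives (a). The sum in Eq.~\eqref{eq:diag} consists of the terms with $j=l$ in Eq.~\eqref{eq:full}. The remaining terms are positive semi-definite, which gives (b). They also vanish on the range of $W$, where $J$ agrees with the block of $B$. Multiplying both equations by $W^\dagger$ on the left and by $W$ on the right therefore gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First take $\psi'=\psi^{RBC}$. Fix $\sigma\in\QMC^\psi$ with $k=\Dmax(\psi^{RBC}\|\sigma^{RBC})$ finite, and let $\Pi^{BC}$ be an optimal test for $h=\Dh^{\epsilon_2^2}(\psi^{BC}\|\sigma^{BC})$. Take $\xi,\omega,W$ from Lemma~\ref{lem:markov}, let $\ket\xi^{EE'}$ purify $\xi$, and define
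\[
X=CEJ,\qquad
\ket\kappa^{R(AE')BX}=W\ket\psi^{RABC}\ket\xi^{EE'},\qquad
T^{BX}=W(\Pi\otimes\id^E)W^\dagger .
\]
As $W$ does not act on $C$, the marginal $\kappa^{RB}$ depends on $\psi$ only through $\psi^{RB}=\sigma^{RB}$. So (a) gives $\kappa^{RB}=\sigma^{RB}=\psi^{RB}$. In particular, the input $\ket\psi$ is a purification of $\kappa^{RB}$ whose purifying register $G=AC$ is with Alice. Furthermore,
\begin{align*}
\kappa^{RBX}&\preceq2^k\,W(\sigma^{RBC}\otimes\xi)W^\dagger\preceq2^kd\;\kappa^{RB}\otimes\omega&&\text{by (b)},\\
\Tr(T\kappa^{BX})&=\Tr(\Pi\psi^{BC})\ge1-\epsilon_2^2&&\text{as $W$ is an isometry},\\
\Tr\big(T(\kappa^B\otimes\omega)\big)&=\tfrac1d\Tr(\Pi\sigma^{BC})=2^{-h}/d&&\text{by (c)}.
\end{align*}
Apply Proposition~\ref{prop:product} with $AE'$ in place of $A$, and with $K=2^kd$ and $\beta=2^{-h}/d$. The factor $d$ cancels in $K\beta$, so the cost is
\begin{equation}\label{eq:q}
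\Big\lceil\frac{k-h}2+\log\frac1{\epsilon_2^2}\Big\rceil ,
\end{equation}
and the parties obtain a state within $4\epsilon_2$ of $\kappa$. Bob now holds $BCEJ$. He applies a quantum operation that inverts $W$ on its range and discards $E$, and Alice discards $E'$. This maps $\kappa$ to $\psi$, so the error is at most $4\epsilon_2$.

Now let $\psi'\in\sB^{\epsilon_1}(\psi^{RBC})$ and $\sigma\in\QMC^{\psi'}$ be arbitrary. Alice may enlarge $A$ by an ancilla in a fixed pure state, which she discards at the end. By Uhlmann's theorem, $\psi'$ then has a purification on $RABC$ within $\epsilon_1$ of $\psi$, which we also call $\psi'$. Let $\cP$ be the protocol just constructed for $\psi'$ and $\sigma$. On input $\psi$, its error is
\begin{equation}\label{eq:triangle}
\rP(\cP(\psi),\psi)\;\le\;\rP(\cP(\psi),\cP(\psi'))+\rP(\cP(\psi'),\psi')+\rP(\psi',\psi)\;\le\;2\epsilon_1+4\epsilon_2 .
\end{equation}
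The costs in Eq.~\eqref{eq:q} are positive integers, so some pair $(\psi',\sigma)$ attains the least of them. That cost is at most the quantity in Eq.~\eqref{eq:cost}.
\end{proof}

\subsection{Dependence on the smoothing parameter}\label{sec:smoothing}

The two-parameter statement~\cite[Theorem~3.1]{ABJNT} has the cost in Eq.~\eqref{eq:cost}, with $\sigma$ restricted to $\ME^{\epsilon_2^4/4,\psi'}$, and asserts error $\epsilon_1+9\epsilon_2$ whenever this number is at most $1$. Theorem~\ref{thm:main} implies that statement for $\epsilon_1\le5\epsilon_2$. This range includes the choice $\epsilon_1=\epsilon_2^2$ from which the main theorem of ref.~\cite{ABJNT} is deduced.

For unrestricted parameters the printed statement is false. Its proof charges for the distance between $\psi$ and $\psi'$ once, whereas that distance occurs twice in Eq.~\eqref{eq:triangle}. The following example reflects the known gap between smoothing with and without a fixed reference marginal~\cite{ABJT20,AR20}.

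Let $A$ and $B$ be trivial, and let
\[
\ket\psi^{RC}=\frac{\sqrt3}2\ket{00}+\frac12\ket\Phi,\qquad
\ket\Phi=\frac1{\sqrt N}\sum_{x=1}^N\ket{xx}.
\]
Take $\epsilon_1=1/2$, $\epsilon_2=1/100$, and $\psi'=\sigma=\density{00}$. Then $\rP(\psi,\psi')=\epsilon_1$, and $\sigma=\psi'^{RB}\otimes\psi'^C$ belongs to $\ME^{\delta,\psi'}$ for every $\delta\ge0$~\cite[Section~2.2]{ABJNT}. Here $\Dmax=0$ and $\Dh\ge0$. So the printed statement promises error $0.59$ with fewer than $15$ qubits, for every $N$.

Consider any protocol with message $Q$ and output $\phi^{RC}$, and note that $\phi^R=\psi^R$. Every state satisfies $\tau^{YQ}\preceq|Q|^2\,\tau^Y\otimes\id/|Q|$, as one sees by averaging over the $|Q|^2$ Heisenberg--Weyl operators on $Q$. Apply this with $Y$ consisting of $R$ and Bob's share of the entanglement, which are independent. After Bob's operation we get $\phi^{RC}\preceq|Q|^2\,\psi^R\otimes\theta^C$ for some state $\theta$. It follows that $\bra{00}\phi\ket{00}\le3/4$ and $\bra\Phi\phi\ket\Phi\le|Q|^2/(4N)$. Hence
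\[
\rF(\phi,\psi)=\norm{\sqrt\phi\,\ket\psi}
\le\frac{\sqrt3}2\norm{\sqrt\phi\,\ket{00}}+\frac12\norm{\sqrt\phi\,\ket\Phi}
\le\frac34+\frac{|Q|}{4\sqrt N}.
\]
Since $\sqrt{1-(3/4)^2}>0.66$, the error exceeds $0.66$ when $|Q|\le2^{15}$ and $N$ is large.

\section{Conclusion and outlook}\label{sec:outlook}

The Markov chain bound follows from the product bound once the transmitted register is enlarged from $C$ to $CEJ$. Because this reduction is exact, it works for every Markov extension and adds nothing to the cost or the error. The product bound, in turn, follows from two applications of Lemma~\ref{lem:polar}.

We have not addressed whether the bound is close to optimal, a question raised in ref.~\cite{ABJNT}. The reduction suggests a more specific one: is the bound of Proposition~\ref{prop:product} nearly tight after optimizing over all enlargements that Alice can prepare and Bob can undo?

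\end{document}
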